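# On Beating Optimal Codes for Binary Symmetric, Erasure & Gaussian Channels with a Single EPR Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared entanglement neither raises the capacity of a classical channel nor breaks the sphere packing bound. This paper shows that a single EPR pair per block can nevertheless give a lower average block error probability than every classical code on three standard channels.

For long codes on the binary symmetric channel, one pair reduces the minimum error probability by a constant factor at every rate strictly between the critical rate and capacity. At every fixed error probability, it increases the maximum number of messages by a constant factor. Both statements also hold for the binary erasure channel, where long codes gain at least 7% more messages. On that channel, one pair strictly helps for every blocklength $N$ and code size $3\le M\le 2^{N-2}$. For long equal-energy codes on the Gaussian channel, a constant-factor gain is proved at rates just above the critical rate.

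## I. Introduction

Since the work of Elias [1] and Shannon [2], the error probability of optimal codes above the critical rate has been located between random coding and sphere packing. On the binary symmetric channel (BSC), the binary erasure channel (BEC), and the additive white Gaussian noise (AWGN) channel, the two differ by a bounded factor. Müller [3] showed how to evaluate the random coding side exactly for these three channels. In one of his examples, it is about 10% above the sphere packing bound at blocklength $10^4$. At fixed error probability, the corresponding gap is a bounded number of nats [4]–[6].

On the binary channels, the exact calculation in [3] must account for ties, which a classical decoder resolves by guessing. The present paper asks whether a physically realizable code can do better at ties, and thereby come closer to sphere packing than any classical code.

Entanglement does not increase the capacity of a classical channel [7]. Assisted codes obey the meta-converse of [4], which is attained by hypothetical non-signaling devices [8]. Gains from entanglement are known for specially constructed channels, both at zero error [9], [10] and for sending a single bit [11], [12]. Barman and Fawzi [13] bound the possible gain in success probability on any channel. No gain over optimal codes seems to be known for the BSC, the BEC, or the AWGN channel. One difficulty is that the optimal classical codes are themselves unknown.

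This paper contributes the following results:

- For long codes on the BSC, one EPR pair lowers the optimal error probability by a constant factor at all rates strictly between the critical rate and capacity. It raises the optimal code size by a constant factor at any fixed error probability (Theorem 1).
- On the BEC, at any blocklength and code size, one pair strictly helps if and only if no classical code meets the meta-converse (Theorem 2).
- Long codes on the BEC enjoy the same two gains as on the BSC, with at least 7% more messages. As the rate decreases to the critical rate, the asymptotic ratio of assisted to classical error probability is at most $2/3$. With many pairs, this bound approaches $1/2$ (Theorem 3).
- For long equal-energy codes on the AWGN channel, the corresponding bounds near the critical rate are $8/9$ and $\pi/4$ (Theorem 4).

In these asymptotic regimes on the binary channels, a constant factor is the most that any amount of entanglement could gain [1], [4], [8].

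The proofs perturb the received word and follow the codewords that compete for the best metric. This viewpoint is borrowed from competing particle systems [14], and the exclusion of negatively correlated competitors resembles Talagrand's positivity principle [15]. Theorems 3 and 4 also need two classical converses, Lemmas 3 and 4. They are proved here as tools, without a claim of priority. A version of Lemma 4 for $e^{o(\sqrt N)}$ antipodal caps appears in [16].

Section II introduces the codes and the tie-breaking method. Sections III, IV, and V treat the BSC, the BEC, and the AWGN channel. Section VI gives numerical examples, and Section VII concludes.

## II. The Tie-Breaking Method

### A. Codes with Entanglement

Consider a channel $W(\mathbf r|\mathbf x)$ of blocklength $N$ and $M$ equiprobable messages. The rate is $N^{-1}\log_2M$. Sender and receiver share a maximally entangled state of local dimension $d$. One EPR pair means $d=2$.

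We use codes of the kind introduced in [9]. Message $m$ is assigned an orthonormal basis $v_{m,1},\dots,v_{m,d}$ of $\mathbb C^d$ and codewords $\mathbf x_{m,1},\dots,\mathbf x_{m,d}$. The sender measures its half of the state in the complex conjugate basis and transmits $\mathbf x_{m,i}$ upon outcome $i$. The outcome is uniform and leaves the receiver's half in the state $v_{m,i}$.

Having seen $\mathbf r$, the receiver chooses a measurement, i.e., positive semidefinite matrices $E_m$ that sum to the identity. With the best choice,

$$
1-P_{\rm e}=\frac1{dM}\sum_{\mathbf r}V(\mathbf r),\qquad 
V(\mathbf r)=\max_{\{E_m\}}\sum_{m,i}W(\mathbf r|\mathbf x_{m,i})\,v_{m,i}^{\rm H}E_mv_{m,i}. \tag{1}
$$

For continuous outputs, the sum over $\mathbf r$ is an integral.

Let $P_d(N,M)$ be the infimum of $P_{\rm e}$ over these codes, and let $M_d(N,\varepsilon)$ be the largest $M$ with $P_d\le\varepsilon$. For $d=1$, (1) describes maximum-likelihood decoding. Thus $P_1$ is the optimum over all classical codes, and shared randomness cannot lower it. Equal codewords for all outcomes give $P_d\le P_1$. Deleting the worst message shows that $P_d$ is nondecreasing in $M$.

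For two states with weights $w,w'$ and squared overlap $x$, the best measurement collects weight $w+w'-H(w,w',x)$, where [17]

$$
H(w,w',x)=\tfrac12\Big(w+w'-\sqrt{(w+w')^2-4ww'x}\Big)\le\min\{w,w'\}. \tag{2}
$$

In the *uniform ensemble*, all $dM$ codewords and all $M$ bases are independent and uniformly distributed. For $d\ge2$, the squared overlap $X$ of states of different messages then satisfies

$$
\Pr(X>x)=(1-x)^{d-1}. \tag{3}
$$

### B. Two Codebooks and One EPR Pair

Take two classical codes $\mathcal C=(\mathbf x_{m,1})$ and $\mathcal C'=(\mathbf x_{m,2})$, signs $\sigma_m=\pm1$, and an angle $0<\theta\le\pi/4$. Set

$$
v_{m,1}=(\cos\theta,\ \sigma_m\sin\theta)^{\rm T},\qquad v_{m,2}=(-\sigma_m\sin\theta,\ \cos\theta)^{\rm T}.
$$

Let $w$ and $w'$ be the largest likelihoods of $\mathbf r$ in $\mathcal C$ and $\mathcal C'$. If both codes are optimal, then $V=w+w'$ in (1) corresponds to $P_{\rm e}=P_1$. Call $\mathbf r$ a *tie* if at least two messages attain $w$ in $\mathcal C$. The tie is *split* if two of them have opposite signs.

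**Lemma 1.**

(a) Every $\mathbf r$ satisfies $V\ge w+w'-4\sin^2\theta\,\min\{w,w'\}$.

(b) A split tie with $w'=0$ satisfies $V\ge w+w\sin2\theta$.

(c) For $\bar w>0$, a split tie with $w'\le\bar w$ and $3\bar w\le w\le\bar w\cot\theta$ satisfies $V\ge w+w'+\sin^2\theta\; w^2/(2\bar w)$.

*Proof.* For (a), suppose $w\ge w'$ and measure in the basis of a message attaining $w$. Decide for that message on the first outcome, and for a message attaining $w'$ on the second. This collects at least $w+w'\cos^22\theta$. The case $w<w'$ is symmetric.

At a split tie, let $0\le t\le1$. Assign the matrices $\frac12(1,\pm t)^{\rm T}(1,\pm t)$ to the two tied messages, and $\operatorname{diag}(0,1-t^2)$ to a message attaining $w'$. Then

$$
V\ge w(\cos\theta+t\sin\theta)^2+w'(1-t^2)\cos^2\theta .
$$

The choice $t=1$ gives (b). The choice $t=(w/\bar w)\tan\theta$ gives $V\ge w+w'+\sin^2\theta\,(w^2/\bar w-w-w')$. Since $w+w'\le\frac49w^2/\bar w$, (c) follows. ∎

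## III. Binary Symmetric Channel

Let the crossover probability be $0<f<\frac12$. With the binary entropy function $h_2$, capacity and critical rate are

$$
C=1-h_2(f),\qquad R_{\rm cr}=1-h_2\Big(\frac{\sqrt f}{\sqrt f+\sqrt{1-f}}\Big).
$$

**Theorem 1.** On the BSC, as $N\to\infty$:

(a) If the rate tends to $R\in(R_{\rm cr},C)$, then $\limsup P_2(N,M)/P_1(N,M)<1$.

(b) For every $0<\varepsilon<1$, $\liminf M_2(N,\varepsilon)/M_1(N,\varepsilon)>1$.

We will show that an optimal classical code has so many ties of large likelihood that the gain in Lemma 1(c) exceeds the loss in Lemma 1(a).

### A. Levels

Let the rate tend to $R=1-h_2(\delta)\in(R_{\rm cr},C]$ with $\delta<\frac12$. Put $\beta=(1-f)/f$ and $\kappa=(1-\delta)/\delta$. The range of rates translates into

$$
1<\kappa\le\beta<\kappa^2. \tag{4}
$$

Let $D$ be the least integer with $M\binom ND\ge2^N$, so that $D/N\to\delta$. Let $\Delta_m$ be the set of positions where codeword $m$ differs from $\mathbf r$. Its *level* is $\ell_m=D-|\Delta_m|$. The messages attaining $L=\max_m\ell_m$ are the *leaders*. Throughout this section, $\mathbf r$ is uniform on $\{0,1\}^N$.

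For any code, the expected number of messages at level $\ell$ is $\nu_\ell=M2^{-N}\binom N{D-\ell}$. We have $\kappa_N=\nu_0/\nu_1\to\kappa$ and $1\le\nu_0\le\kappa_N$. For fixed $\ell$, $\nu_\ell/\nu_0\to\kappa^{-\ell}$. Log-concavity of the binomial coefficients gives, uniformly in $\ell\in\mathbb Z$,

$$
\lambda_\ell:=\sum_{j\ge\ell}\nu_j=O(\kappa_N^{-\ell}),\qquad\text{hence}\qquad \sum_\ell\beta^\ell\min\{1,\lambda_\ell^2\}=O(1). \tag{5}
$$

The likelihood at level $\ell$ is $w_0\beta^\ell$ with $w_0=f^D(1-f)^{N-D}$. With $A_N=2^Nw_0/M$, a classical code has

$$
P_{\rm e}=A_N\,\mathsf E\Big[\sum_m\beta^{\ell_m}-\beta^L\Big]=A_N(1-\beta^{-1})\sum_\ell\beta^\ell\big[\lambda_\ell-\Pr(L\ge\ell)\big]. \tag{6}
$$

Independent uniform codewords achieve $\Pr(L\ge\ell)\ge1-e^{-\lambda_\ell}$. This has two consequences. First, $R<C$ means $\kappa<\beta$, and then

$$
P_1\le A_N\sum_\ell\beta^\ell\min\{\lambda_\ell,\lambda_\ell^2\}=O(A_N). \tag{7}
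$$

Second, by (5) and (6), optimal codes satisfy

$$
\sum_\ell\beta^\ell\big[\min\{1,\lambda_\ell\}-\Pr(L\ge\ell)\big]\le\sum_\ell\beta^\ell\big[\min\{1,\lambda_\ell\}-1+e^{-\lambda_\ell}\big]=O(1).
$$

All terms on the left are nonnegative. If $\Pr(L\ge0)\to0$ along a subsequence, every term with $\ell\ge0$ would have lower limit at least $(\beta/\kappa)^\ell\ge1$. Therefore, optimal codes satisfy

$$
\liminf\Pr(L\ge0)>0. \tag{8}
$$

### B. Frequency of Ties

**Lemma 2.** For any sequence of codes satisfying (8), there are a subsequence, an integer $\ell_0$, and $c_0>0$ such that, along the subsequence,

$$
\lim\Pr(\text{tie},\,L=\ell)\ge c_0\kappa^{-2\ell}\qquad\text{for every }\ell\ge\ell_0 .
$$

*Proof.* Pass to a subsequence along which these limits exist for all $\ell$.

Let $\mathbf r_0,\mathbf r_1,\dots$ be the random walk that starts uniformly and flips one uniformly chosen position per step. A flip raises $\ell_m$ by one if the position lies in $\Delta_m$, and lowers it by one otherwise. Each $\mathbf r_i$ is uniform. For even $\tau$, the words $\mathbf r_0$ and $\mathbf r_\tau$ are independent and identically distributed given $\mathbf r_{\tau/2}$. So every set $\mathcal E$ of words satisfies

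$$
\Pr(\mathbf r_0\in\mathcal E,\ \mathbf r_\tau\in\mathcal E)\ge\Pr(\mathcal E)^2. \tag{9}
$$

Call $\mathbf r_0$ *regular* if $L\le\tau$ and

$$
Z=\sum_{m:\,\ell_m\ge-2\tau}\kappa^{\ell_m}\le\tau^2 .
$$

Each level in $[-2\tau,\tau]$ contributes at most $\kappa+o(1)$ to the mean of $Z$. By (5) and Markov's inequality, the upper limit of the probability of an irregular start is $O(1/\tau)$. After a regular start, any message with level at least $-\tau$ at time $\tau$ is counted in $Z$, and it has $|\Delta_m|=\delta N+o(N)$ at all times up to $\tau$. Below, $N\to\infty$ is always taken before $\tau\to\infty$.

*Step 1: High competitors are not negatively correlated.* Fix $\ell_*$ and $\eta>0$. We claim that, with probability tending to one, any two messages $a,b$ of level at least $\ell_*$ satisfy

$$
|\Delta_a\cap\Delta_b|\ge(\delta^2-\eta)N. \tag{10}
$$

Consider a pair counted in $Z$ with $|\Delta_a\cap\Delta_b|=pN$. One step changes $\ell_a+\ell_b$ by $+2$ with probability $p$, by $-2$ with probability $1-2\delta+p+o(1)$, and otherwise not at all. The conditional mean of $\kappa^{\ell_a+\ell_b}$ is thus multiplied by

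$$
1+(\kappa-\kappa^{-1})^2(p-\delta^2)+o(1).
$$

During $\tau$ steps, $p$ changes by at most $\tau/N$. For pairs that can violate (10) at time $\tau$, the factor therefore stays below some $\omega<1$ that does not depend on $\tau$. Given a regular start, the probability that such a pair has both levels at least $\ell_*$ at time $\tau$ is at most $\kappa^{-2\ell_*}\tau^4\omega^\tau$. Since $\mathbf r_\tau$ is uniform, letting $\tau\to\infty$ proves the claim.

*Step 2: Some competitor meets two prescribed sets.* Let $\mathcal E$ be a set of words with $L\ge\ell_*$ and $\Pr(\mathcal E)\ge p_0>0$. Let each $\mathbf r\in\mathcal E$ come with two sets $U,U'$ of $\lceil\eta N\rceil$ positions. We claim that there are constants $h$ and $\eta'>0$ with the following property. For large $N$, with probability at least $p_0/2$, the word lies in $\mathcal E$ and has a message $c$ with

$$
\ell_c\ge-h,\qquad|\Delta_c\cap U|\ge\eta'N,\qquad|\Delta_c\cap U'|\ge\eta'N. \tag{11}
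$$

Choose $\eta',\eta''>0$ with $\eta/\kappa+\kappa\eta'<\eta''<\eta$. Comparing derivatives at $z=1$ shows that there are $z>1$ and $\omega<1$ with

$$
1+(z-1)(\eta/\kappa+\kappa\eta')<\omega z^{\eta''}. \tag{12}
$$

Set $h=2\tau$ with $\tau$ even. Let $\mathcal E_0\subseteq\mathcal E$ consist of the words without a message satisfying (11), and start the walk at a regular word of $\mathcal E_0$. Let $J$ and $J'$ count the flips in the sets $U$ and $U'$ of that starting word.

Suppose $c$ is counted in $Z$ and $|\Delta_c\cap U|<\eta'N$. Since $\delta\kappa+(1-\delta)/\kappa=1$, each step multiplies the conditional mean of $\kappa^{\ell_c}z^J$ by at most the left side of (12) plus $o(1)$. Hence

$$
\Pr\big(\ell_c(\mathbf r_\tau)\ge\ell_*,\ J\ge\eta''\tau\ \big|\ \mathbf r_0\big)\le\kappa^{\ell_c(\mathbf r_0)-\ell_*}\omega^\tau .
$$

The same holds with $U'$ and $J'$, and every message counted in $Z$ falls under one of the two cases. By the law of large numbers, $J,J'\ge\eta''\tau$ with probability tending to one as $\tau\to\infty$. Summing over $c$ and using (9), we obtain

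$$
\limsup_N\Pr(\mathcal E_0)^2\le\kappa^{-\ell_*}\tau^2\omega^\tau+o_\tau(1).
$$

A large $\tau$ proves the claim.

*Step 3: Ties occur at some fixed level.* Suppose instead that $\Pr(\text{tie},L=\ell)\to0$ for all $\ell$. By (5), also $\Pr(\text{tie},L\ge\ell)\to0$ for all $\ell$.

By (8) and (9), $L\ge0$ holds at both times $0$ and $\tau$ with a probability bounded away from zero, uniformly in even $\tau$. The initial leader drifts downward at speed $1-2\delta$, and (5) controls its initial level. So for a large fixed $\tau$, the leader changes within $\tau$ steps, while $L\ge-\tau$, with probability bounded away from zero.

Without ties, the lead can pass from $a$ to $b$ only if $\ell_b=\ell_a-1$ and the flipped position lies in $\Delta_b\setminus\Delta_a$. Messages $b$ with $|\Delta_b\setminus\Delta_a|\le\lceil\eta N\rceil$ cause this with probability at most $(\eta+o(1))\lambda_{-\tau-1}$ per step. Choose $\eta$ small. By stationarity, the following event $\mathcal E$ then has probability bounded away from zero:

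- there is a unique leader $a$, of level $L\ge-\tau$;
- some message $b$ has level $L-1$;
- there are sets $U\subseteq\Delta_b\setminus\Delta_a$ and $U'\subseteq\Delta_a\setminus\Delta_b$ of size $\lceil\eta N\rceil$.

Here we used $|\Delta_a\setminus\Delta_b|=|\Delta_b\setminus\Delta_a|-1$. By Step 2, we may also require a message $c$ satisfying (11). It differs from $a$ and $b$. After enlarging $h$, we may require $L\le h$ as well.

From such a word, with probability at least $(\eta'/2)^{2h}$, the next $2h$ flips hit distinct positions taken alternately from $\Delta_c\cap U$ and $\Delta_c\cap U'$. Then $a$ and $b$ take turns at the original level $L$, while $c$ rises in every step. Within $2h$ steps, some third message reaches that level for the first time, and the word at that time is a tie. Since each $\mathbf r_i$ is uniform, this contradicts the assumption.

*Step 4: Ties can be raised.* By Step 3, $\lim\Pr(\text{tie},L=\ell_0)=3p_1>0$ for some $\ell_0$. Choose $B$ so that more than $B$ messages have level $\ell_0$ with probability at most $p_1$. Let $\mathcal F$ be the set of ties at level $\ell_0$ with at most $B$ leaders, all pairs of which satisfy (10). By Step 1, $\Pr(\mathcal F)\ge p_1$ for any $\eta\in(0,\delta^2)$ and large $N$.

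Fix $k$. For each $\mathbf r\in\mathcal F$, select two leaders $a,b$. Spread a unit of mass evenly over the words $\mathbf r'$ obtained by flipping $k$ positions of $\Delta_a\cap\Delta_b$. Each $\mathbf r'$ is a tie at level $\ell_0+k$, because no message can rise faster than $a$ and $b$. Its leaders were leaders at $\mathbf r$, so there are at most $B$ of them.

Given $\mathbf r'$, there are thus at most $B^2$ choices of $(a,b)$. Each choice determines the original size $pN$ of $\Delta_a\cap\Delta_b$. The word $\mathbf r$ is recovered by flipping $k$ of the $(1-2\delta+p+o(1))N$ positions where both codewords agree with $\mathbf r'$. So $\mathbf r'$ receives mass at most

$$
B^2\max_{p\ge\delta^2-\eta}\Big(\frac{1-2\delta+p}{p}\Big)^k+o(1).
$$

The maximum tends to $\kappa^{2k}$ as $\eta\to0$. Hence $\lim\Pr(\text{tie},L=\ell_0+k)\ge p_1B^{-2}\kappa^{-2k}$. ∎

### C. Gain Versus Loss

*Proof of Theorem 1.* We first show that, for any sequence of code sizes with limiting rate in $(R_{\rm cr},C]$,

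$$
\liminf\,(P_1-P_2)/A_N>0. \tag{13}
$$

Let $\mathcal C$ be optimal and let $\mathcal C'$ be $\mathcal C$ shifted by a uniform random word. Then $\mathcal C'$ is optimal too, and its top level $L'$ is independent of $\mathbf r$ and distributed as $L$. Choose the signs independently and uniformly, so that a tie is split with probability at least $\frac12$. Fix $\bar\ell$ with $\Pr(L'\le\bar\ell)\ge\frac12$ for all large $N$, and put $\bar w=w_0\beta^{\bar\ell}$. Lemma 1(a), (c) and (1) give

$$
\frac{P_1-P_2}{A_N}\ge\frac{\sin^2\theta}2\Bigg[\frac18\sum_{\ell:\ 3\le\beta^{\ell-\bar\ell}\le\cot\theta}\beta^{2\ell-\bar\ell}\Pr(\text{tie},L=\ell)-4\,\mathsf E\,\beta^{\min\{L,L'\}}\Bigg].
$$

By (5), the last expectation is bounded independently of $N$ and $\theta$. Every subsequence has a further subsequence as in Lemma 2. Along it, the limit of the sum grows without bound as $\theta\to0$, because $\sum_{\ell\ge0}(\beta/\kappa)^{2\ell}$ diverges by (4). A small fixed $\theta$ thus gives the right side a positive lower limit. This proves (13). Together with (7), it proves (a).

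For (b), suppose $M_2/M_1\to1$ along a subsequence, and put $M=M_2+1$. The rate tends to $C$ by the coding theorem and its strong converse. Extend an optimal code of size $M_1$ by a randomly shifted copy of its $M-M_1$ best codewords. Each of the two parts, used alone, has error probability at most $\varepsilon$. Applying $\max\{w,w'\}=w+w'-\min\{w,w'\}$ to their largest likelihoods gives

$$
P_1(N,M)\le\varepsilon+A_N\sum_\ell\beta^\ell\min\{1,\lambda_\ell\}\min\Big\{1,\frac{M-M_1}M\lambda_\ell\Big\}=\varepsilon+o(A_N),
$$

by (5) and dominated convergence. Now (13) yields $P_2(N,M)<\varepsilon$ for large $N$, contradicting $M>M_2$. ∎

## IV. Binary Erasure Channel

Let the erasure probability be $0<f<1$, so that $C=1-f$ and $R_{\rm cr}=(1-f)/(1+f)$. The set $S$ of unerased positions has size $n$ with probability $\pi_n=\binom Nnf^{N-n}(1-f)^n$.

### A. Arbitrary Blocklength

All codewords compatible with $\mathbf r$ have the same likelihood $w$. Thus $V\le w\sum_m\operatorname{tr}E_m=wd$. So the meta-converse for the BEC [4] holds for every $d$:

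$$
P_d\ge P_{\rm MC}:=\sum_n\pi_n\,(1-2^n/M)^+. \tag{14}
$$

**Theorem 2.** On the BEC, for all $N$ and $M$, $P_2<P_1$ holds if and only if $P_1>P_{\rm MC}$. In particular, it holds whenever $3\le M\le2^{N-2}$.

*Proof.* The condition is necessary by (14). Given $S$, the success probability of a classical code is the number of distinct restrictions of its codewords to $S$, divided by $M$. So a code meets (14) exactly if, for every $S$, the restriction is injective or onto $\{0,1\}^S$.

If $P_1>P_{\rm MC}$, an optimal code $\mathcal C$ therefore has a set $S$ on which some pattern $u$ occurs twice and some pattern $u'$ does not occur. Let $\mathcal C'$ be $\mathcal C$ shifted by a word that equals $u\oplus u'$ on $S$. Give opposite signs to two messages with pattern $u$. The received word showing $u$ on $S$ is then a split tie with $w'=0$. By Lemma 1, it gains an amount of order $\theta$, whereas the total loss is $O(\theta^2)$. A small $\theta$ gives $P_2<P_1$.

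Finally, suppose a code with $3\le M\le2^{N-2}$ meets (14), and let $k=\lceil\log_2M\rceil$. All restrictions to $k$ positions must be injective. Since $M>2^{k-1}$, three codewords agree on the first $k-2$ positions. At each of the remaining $N-k+2\ge4$ positions, two of the three agree. Some pair thus agrees on $k$ positions, a contradiction. ∎

### B. Exact Average Error Probability

Let $M$ be even and draw $2M$ independent uniform codewords. Half of the messages use the basis $(1,0),(0,1)$, and the others use $(1,\pm1)/\sqrt2$. Call a state *present* if one of its $M/2$ codewords is compatible with $\mathbf r$. The four states are absent independently, each with probability $q_n=(1-2^{-n})^{M/2}$.

One present state gives $V=w$. Exactly two nonorthogonal ones give $V=(1+1/\sqrt2)w$ by (2). Any set containing two orthogonal states gives $V=2w$. Summing over the cases gives the ensemble average

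$$
P_{\rm e}=1-\sum_n\pi_n\frac{2^n}M\Big[1-q_n^2+(\sqrt2-1)\,q_n^2(1-q_n)^2\Big]. \tag{15}
$$

Without the last term in the brackets, this is the classical ensemble average evaluated in [3]. If $M\to\infty$ and $M2^{-n}\to\lambda$, the conditional error probability given $n$ tends to $\phi(\lambda)-g(\lambda)$, where

$$
\phi(\lambda)=1-\frac{1-e^{-\lambda}}\lambda,\qquad g(\lambda)=(\sqrt2-1)\frac{e^{-\lambda}(1-e^{-\lambda/2})^2}\lambda>0 .
$$

### C. Long Codes

**Theorem 3.** On the BEC:

(a) If the rate tends to $R\in(R_{\rm cr},C)$, then $\limsup_N P_2/P_1<1$.

(b) For every $0<\varepsilon<1$ and all large $N$, $M_2(N,\varepsilon)\ge1.07\,M_1(N,\varepsilon)$.

(c) For every fixed $d\ge2$ and $M=\lceil2^{NR}\rceil$,

$$
\limsup_{R\downarrow R_{\rm cr}}\ \limsup_{N\to\infty}\frac{P_d}{P_1}\le\frac d{2d-1}.
$$

The classical side is controlled by the following lemma, proved in the appendix.

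**Lemma 3.** Let $n/N\to R\in(0,1)$ and $M2^{-n}\to\lambda\in(0,\infty)$. For any sequence of classical codes, the conditional error probability given $n$ unerased positions is at least $\phi(\lambda)-o(1)$.

*Proof of Theorem 3.* Let the rate tend to $R\in(R_{\rm cr},C]$ and put $n_0=\lceil\log_2M\rceil$. It suffices to treat subsequences with $M2^{-n_0}\to x\in[\frac12,1]$. We have

$$
\pi_{n_0+j}/\pi_{n_0}\to\gamma^j,\qquad\gamma=\frac{(1-R)(1-f)}{Rf}\in[1,2).
$$

By log-concavity, the ratio is at most $\gamma_N^j$ for all $j\in\mathbb Z$, where $\gamma_N\to\gamma$. Define

$$
T=\sum_{n\le n_0}\pi_n,\quad F(x)=\sum_{j\in\mathbb Z}\gamma^j\big[\phi(x2^{-j})-1_{j\le0}\big],\quad G(x)=\sum_{j\in\mathbb Z}\gamma^jg(x2^{-j}).
$$

With $\lambda=M2^{-n}$, the conditional error probability of any code is at least $(1-1/\lambda)^+$. That of ensemble (15) is at most $\min\{1,\lambda\}$. These bounds allow Fatou's lemma in both directions. For fixed $\mu\ge1$, rounding the assisted code size up to an even number, we get

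$$
\begin{aligned}
P_1(N,M)&\ge T+\pi_{n_0}\,[F(x)-o(1)],\\
P_2(N,\lceil\mu M\rceil)&\le T+\pi_{n_0}\,[F(\mu x)-G(\mu x)+o(1)].
\end{aligned}\tag{16}
$$

For $R<C$, we have $\gamma>1$ and $T=O(\pi_{n_0})$. Taking $\mu=1$ proves (a).

For (b), take $M=M_1(N,\varepsilon)$, so that $\gamma=1$. Poisson summation gives

$$
\sum_j\psi(x2^{-j})=\frac1{\ln2}\sum_{k\in\mathbb Z}\psi^*(s_k)\,x^{-s_k},\qquad s_k=\frac{2\pi{\rm i}k}{\ln2},
$$

where $\psi^*(s)=\int_0^\infty\psi(\lambda)\lambda^{s-1}{\rm d}\lambda$. For $\psi(\lambda)=\lambda\phi'(\lambda)$ and $\psi=g$, the transforms are

$$
\frac{\Gamma(1+s)}{1-s}\qquad\text{and}\qquad(\sqrt2-1)\,\Gamma(s-1)\big[1-2(3/2)^{1-s}+2^{1-s}\big].
$$

Their values at $s=0$ are $1$ and $(\sqrt2-1)\ln\frac{32}{27}>0.0703$. Since $|\Gamma(1+{\rm i}y)|^2=\pi y/\sinh\pi y$, the terms with $k\ne0$ total less than $10^{-5}$ in each case. Thus $xF'(x)<1.0001/\ln2$ and $G(x)>0.070/\ln2$ for all $x>0$. As $\ln1.07<0.068$, we have $F(1.07x)-F(x)<G(1.07x)$. Now (16) with $\mu=1.07$ proves (b).

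For (c), use the uniform ensemble. The number $K$ of compatible codewords is binomial with mean $d\lambda$, and the conditional error probability is $\mathsf E[K-V/w]/(d\lambda)$. There is no loss for $K\le1$. For $K=2$, (2) and (3) bound the mean loss by $\mathsf E[1-\sqrt{1-X}]=1/(2d-1)$. Moreover, $\Pr(K=2)\le(d\lambda)^2/2$ and $\mathsf E[K1_{K\ge3}]\le(d\lambda)^3/2$. The conditional error probability is therefore at most

$$
\frac d{2d-1}\cdot\frac\lambda2+\frac{d^2\lambda^2}2 .
$$

On the other hand, $\phi(\lambda)\ge\lambda/2-\lambda^2/6$. Summing over $j$ gives

$$
\limsup\frac{P_d}{\pi_{n_0}}\le\frac d{2d-1}\cdot\frac x{2-\gamma}+O(1),\qquad\liminf\frac{P_1}{\pi_{n_0}}\ge\frac x{2-\gamma}-O(1),
$$

where the $O(1)$ terms stay bounded as $\gamma\uparrow2$. This limit corresponds to $R\downarrow R_{\rm cr}$. ∎

## V. Spherical Codes on the AWGN Channel

Let the noise have unit variance. All codewords, with or without entanglement, lie on the sphere of radius $\sqrt{NP}$. Distinct codewords now tie with probability zero. Near the critical rate, however, errors are dominated by two codewords of comparable likelihood, and (2) separates them better than a classical decoder.

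**Theorem 4.** For equal-energy codes on the AWGN channel, fixed $P>0$ and $d\ge2$, and $M=\lceil2^{NR}\rceil$,

$$
\limsup_{R\downarrow R_{\rm cr}}\ \limsup_{N\to\infty}\frac{P_d}{P_1}\le\frac d4\,{\rm B}\big(\tfrac12,d\big)^2,
$$

where ${\rm B}$ is the beta function. The bound equals $8/9$ for $d=2$. So one EPR pair gives a constant-factor gain for long codes on an interval of rates above $R_{\rm cr}$.

The proof occupies the rest of this section.

### A. Levels

Write $\mathbf r=\sqrt N\xi\,\mathbf u$ with $\|\mathbf u\|=1$. For uniform $\mathbf u$, its correlation coefficient $\rho$ with a codeword has a density proportional to $(1-\rho^2)^{(N-3)/2}$. Define $t_N$ by $M\Pr(\rho>t_N)=1$. Then $t_N\to t_R=\sqrt{1-4^{-R}}$. Put $\vartheta=t_R/(1-t_R^2)$ and define the level as $\ell=N\vartheta(\rho-t_N)$.

The intensity $\nu_N$ of the levels of $M$ codewords is log-concave. It satisfies $\nu_N(\ell)/\nu_N(0)\to e^{-\ell}$ and $\int_0^\infty\nu_N=1$. Consequently,

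$$
\nu_N(\ell)\to e^{-\ell},\qquad\nu_N(\ell)\le(1+o(1))\,e^{-s_N\ell}\ \text{ for all }\ell,\qquad s_N\to1. \tag{17}
$$

Let $K_\ell$ count the codewords above level $\ell$. The next lemma is proved in the appendix.

**Lemma 4.** For any sequence of classical spherical codes with rate tending to $R>0$, and any fixed $\ell$, $\liminf\Pr(K_\ell=0)\ge\exp(-e^{-\ell})$.

### B. The Radial Component

Given $\xi$, likelihoods are proportional to $e^{\gamma\ell}$ with $\gamma=\xi\sqrt P/\vartheta$. Evaluating $V$ with these weights, (1) becomes

$$
P_{\rm e}=\int_0^\infty\mu_N(\xi)\,\frac1d\,\mathsf E\Big[\sum_{m,i}e^{\gamma\ell_{m,i}}-V\Big]{\rm d}\xi,\qquad\mu_N(\xi)\propto\xi^{N-1}e^{-N\xi^2/2+N\xi\sqrt P\,t_N}. \tag{18}
$$

The function $\mu_N$ depends neither on the code nor on $d$. Let $A_N$ now denote its integral. The density $\mu_N/A_N$ concentrates at $\xi(t_R)$, where $\xi(t)=\frac12(\sqrt Pt+\sqrt{Pt^2+4})$. There, $\gamma$ equals $\gamma_R=\gamma(t_R)$ with

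$$
\gamma(t)=\sqrt P\,\xi(t)\,(1-t^2)/t .
$$

This function is strictly decreasing. It equals $1$ at capacity and $2$ at the critical rate $R_{\rm cr}=\frac12\log_2\big(\frac12+\frac P4+\frac12\sqrt{1+P^2/4}\big)$. Take $R$ so close to $R_{\rm cr}$ that $\frac32<\gamma_R<2$.

The bracket in (18) is at most $\int\gamma e^{\gamma\ell}(K_\ell-1)^+{\rm d}\ell$, with equality for $d=1$. For the uniform ensemble, $\mathsf E(K_\ell-1)^+\le\min\{\mathsf EK_\ell,(\mathsf EK_\ell)^2\}$. In terms of $\xi$ and the correlation $t$, the resulting upper bound on the integrand has, up to an additive constant, the exponential rate

$$
\ln\xi-\frac{\xi^2}2+\xi\sqrt P\,t+\min\{\Lambda(t),2\Lambda(t)\},\qquad\Lambda(t)=\frac12\ln\frac{1-(t^+)^2}{1-t_R^2}.
$$

For given $t$, it is maximal at $\xi(t)$. The derivative of that maximum is positive for $t<0$. It has the sign of $\gamma(t)-1>0$ on $(0,t_R)$ and the sign of $\gamma(t)-2<0$ on $(t_R,1)$. The unique maximizer is thus $(\xi(t_R),t_R)$, and the maximum is the exponential rate of $A_N$. So for the uniform ensemble, values of $\xi$ outside any fixed neighborhood of $\xi(t_R)$ contribute $o(A_N)$.

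### C. Comparison

For classical codes, $\mathsf E(K_\ell-1)^+=\mathsf EK_\ell-1+\Pr(K_\ell=0)$. Lemma 4 and Fatou's lemma give

$$
\liminf\frac{P_1}{A_N}\ge\int_0^\infty\gamma_Re^{\gamma_R\ell}\Big(\frac{e^{-2\ell}}2-\frac{e^{-3\ell}}6\Big){\rm d}\ell=\frac1{2-\gamma_R}-O(1). \tag{19}
$$

Here and below, $O(1)$ stays bounded as $\gamma_R\uparrow2$.

In the uniform ensemble, apply the measurement of (2) to the two highest codewords. The bracket in (18) is then at most

$$
1+\int\gamma e^{\gamma\ell}(K_\ell-2)^+{\rm d}\ell+\sum_{\text{pairs with }\ell,\ell'\ge0}H(e^{\gamma\ell},e^{\gamma\ell'},X).
$$

The first term covers the case that the second highest level is negative. The integral is the total weight of the remaining codewords. Its mean is $O(1)$ by (17), since $\mathsf E(K_\ell-2)^+\le\min\{\mathsf EK_\ell,(\mathsf EK_\ell)^3\}$.

Pairs belonging to one message are orthogonal and contribute nothing. For the other pairs, integrate over the lower level and the level difference $y$, using (17). The resulting bound converges uniformly for $\gamma$ near $\gamma_R$, and yields

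$$
\limsup\frac{P_d}{A_N}\le\frac{d\,I(\gamma_R)}{2-\gamma_R}+O(1),\qquad I(\gamma)=\int_0^\infty\mathsf E\,H(e^{\gamma y},1,X)\,e^{-y}{\rm d}y. \tag{20}
$$

Since $H(\cdot,1,\cdot)\le1$, the function $I$ is continuous. It remains to find $I(2)=\int_0^\infty\mathsf E\,H(e^y,e^{-y},X)\,{\rm d}y$. For $0<s<e^{-y}$, the event $H(e^y,e^{-y},X)>s$ is equivalent to $X>2s\cosh y-s^2$. With (3) and the substitution $p=se^y$, $q=se^{-y}$,

$$
I(2)=\iint_{0<q<p<1}\frac{[(1-p)(1-q)]^{d-1}}{2\sqrt{pq}}\,{\rm d}p\,{\rm d}q=\frac14{\rm B}\big(\tfrac12,d\big)^2 .
$$

Dividing (20) by (19) and letting $\gamma_R\uparrow2$ proves Theorem 4. ∎

## VI. Numerical Examples

### A. Two Bits over Four Uses of the BEC

Let $N=M=4$ and $f=\frac12$, so that $P_{\rm MC}=11/64$. The classical code $(a,b)\mapsto(a,a,b,a\oplus b)$ misses two patterns on $S=\{1,2\}$ and meets the bound on every other $S$.

This code is optimal. If a column of a codebook is unbalanced, each of the three pairs of positions containing it misses a pattern. If all four columns are balanced, two of them coincide up to complement, and that pair misses two patterns. Hence $P_1=13/64\approx0.203$.

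With one EPR pair, let $b$ select one of the two bases of Section IV-B. Upon outcome $i\in\{0,1\}$, send $(a,a\oplus i,b,a\oplus b)$. For $S=\{1,2\}$ and $S=\{2,4\}$, the receiver must separate two states of squared overlap $\frac12$. The success probabilities change from $\frac12$ and $1$ to $\cos^2(\pi/8)$ each. All other success probabilities are unchanged. Therefore,

$$
P_2\le(15-2\sqrt2)/64\approx0.190 .
$$

### B. Long Codes near the Critical Rate

Theorems 3(c) and 4 give the following upper bounds on $P_d/P_1$, as first $N\to\infty$ and then $R\downarrow R_{\rm cr}$.

| EPR pairs | $d$ | BEC | AWGN, equal energy |
|---|---|---|---|
| 1 | 2 | $2/3$ | $8/9$ |
| 2 | 4 | $4/7$ | $(32/35)^2$ |
| $\to\infty$ | $\to\infty$ | $1/2$ | $\pi/4$ |

## VII. Conclusions

Part of the gap between optimal codes and the sphere packing bound can be removed with one EPR pair per block. For long codes on the BSC and the BEC, the gain is a constant factor at all rates strictly between the critical rate and capacity, and in code size at every fixed error probability. On the BEC, a strict gain exists whenever the meta-converse leaves room for one. For long spherical codes on the AWGN channel, a constant-factor gain exists just above the critical rate.

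The constants for the BSC are not explicit, and the explicit constants for the other two channels are not claimed to be optimal. Whether entanglement gives a constant-factor gain on the AWGN channel near capacity remains open.

## Appendix

### Proof of Lemma 3

Draw a uniform word and reveal its positions in uniformly random order. Let $\mathcal A_j$ be the set of messages whose codewords match the first $j$ revealed symbols. The conditional success probability is $(2^n/M)\Pr(\mathcal A_n\ne\emptyset)$. So we must show $\liminf\Pr(\mathcal A_n=\emptyset)\ge e^{-\lambda}$.

For a nonempty set $\mathcal T$ of messages, let $a_j(\mathcal T)$ be half the fraction of unrevealed positions at which all its codewords coincide. For $\mathcal T\subseteq\mathcal A_j$, this is the conditional probability that all of $\mathcal T$ survives the next step. Since the alphabet is binary, it is also the conditional probability that all of $\mathcal T$ is eliminated. Near $j=n$, it changes by $O(1/N)$ per step.

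Fix $h$ and $\eta>0$, and let $j=n-h$. We claim that, with probability tending to one, all nonempty $\mathcal T\subseteq\mathcal A_j$ satisfy

$$
a_j(\mathcal T)\ge(1-\eta)2^{-|\mathcal T|}. \tag{21}
$$

As $\mathsf E|\mathcal A_j|$ is bounded, it suffices to treat sets of a fixed size $s$. Go back $k$ further steps. By Markov's inequality, $|\mathcal A_{j-k}|\le B2^k$ except with probability $O(1/B)$. For large $N$, a set that can violate (21) survives each of the $k$ steps with probability at most $(1-\eta/2)2^{-s}$. The expected number of such sets that survive is thus at most $B^s(1-\eta/2)^k$. Letting $N$, $k$, and $B$ tend to infinity in this order proves the claim.

For $0\le z\le1$, write the factor of each message in $z^{|\mathcal A_{j+1}|}$ as $z+(1-z)1_{\text{eliminated}}$ and expand. With $a_j(\emptyset)=1$, (21) gives

$$
\mathsf E\big[z^{|\mathcal A_{j+1}|}\,\big|\,\text{past}\big]=\sum_{\mathcal T\subseteq\mathcal A_j}z^{|\mathcal A_j|-|\mathcal T|}(1-z)^{|\mathcal T|}a_j(\mathcal T)\ge(1-\eta)\Big(\frac{1+z}2\Big)^{|\mathcal A_j|}.
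$$

Here $\eta$ is arbitrary. Iterating $h$ times from $z=0$ and applying Jensen's inequality gives

$$
\Pr(\mathcal A_n=\emptyset)\ge\mathsf E\,(1-2^{-h})^{|\mathcal A_{n-h}|}-o(1)\ge(1-2^{-h})^{2^h\lambda}-o(1).
$$

Let $h\to\infty$. ∎

### Proof of Lemma 4

Fix $\tau>0$. Let $\mathbf g$ be standard Gaussian on the orthogonal complement of $\mathbf u$, and put

$$
\mathbf u'=\mathbf u\cos\varphi+\frac{\mathbf g}{\|\mathbf g\|}\sin\varphi,\qquad\varphi^2=\frac{\tau}{N\vartheta t_R}.
$$

The pair $(\mathbf u,\mathbf u')$ is exchangeable, and $\mathbf u'$ is uniform. The number of codewords with level in a bounded interval is bounded in probability. For those codewords, Taylor expansion gives

$$
\ell_m(\mathbf u')=\ell_m(\mathbf u)-\tau/2+\sqrt\tau\,\zeta_m+o(1) \tag{22}
$$

in probability. Here $\zeta_m$ is the component of $\mathbf g$ along the projection of codeword $m$. Given $\mathbf u$, the $\zeta_m$ are jointly Gaussian with unit variances and correlations $q_{mm'}+o(1)$, where

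$$
q_{mm'}=\frac{\mathbf x_m^{\rm T}\mathbf x_{m'}/(NP)-t_R^2}{1-t_R^2}.
$$

Let the *window* be the set of codewords with $|\ell_m(\mathbf u)+\tau/2|\le\tau^{2/3}$. Exchange $\mathbf u$ and $\mathbf u'$ and use (17) and (22). This shows that the expected number of codewords outside the window that exceed level $\ell$ at $\mathbf u'$ vanishes as $N\to\infty$ and then $\tau\to\infty$.

We first show that, for fixed $\ell$ and $0<\eta<1$, the probability that a pair with $q_{mm'}<-\eta$ lies above level $\ell$ tends to zero. Evaluate this event at $\mathbf u'$. Up to a probability that vanishes with $\tau$, both codewords belong to the window, and the window has at most $\exp(\tau/2+2\tau^{2/3})$ members. By (22), the pair needs $\zeta_m+\zeta_{m'}\ge2\sqrt\tau\,(1-o_\tau(1))$. The variance of this sum is at most $2-\eta$ for large $N$. The union bound gives

$$
\exp\Big(\tau-\frac{2\tau}{2-\eta}+o(\tau)\Big),
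$$

which vanishes as $\tau\to\infty$.

Now fix $\tau$ and apply this result at a level below the window. All correlations within the window are then at least $-o(1)$ in probability. Adding a common independent Gaussian variable of vanishing variance to the $\zeta_m$ makes the correlations nonnegative and preserves (22).

By Slepian's inequality [18], nonnegatively correlated Gaussian variables stay below given thresholds with at least the product of their individual probabilities. So the probability that no member of the window exceeds $\ell$ at $\mathbf u'$ is at least $\mathsf E\prod_m(1-p_m)-o(1)$, where

$$
p_m={\rm Q}\Big(\frac{\ell-\ell_m(\mathbf u)+\tau/2}{\sqrt\tau}\Big)
$$

and ${\rm Q}$ is the Gaussian tail function. On the window, $p_m\le\bar p_\tau$ for a constant $\bar p_\tau$ that vanishes as $\tau\to\infty$. By (17),

$$
\limsup_N\mathsf E\sum_mp_m\le\int e^{-y}\,{\rm Q}\Big(\frac{\ell-y+\tau/2}{\sqrt\tau}\Big){\rm d}y=e^{-\ell}.
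$$

Using $1-p_m\ge\exp(-p_m/(1-\bar p_\tau))$ and Jensen's inequality, the expected product is at least $\exp(-e^{-\ell}/(1-\bar p_\tau))-o(1)$. Letting $\tau\to\infty$ completes the proof. ∎
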